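# The sharp robustness constant of balanced K-class image classifiers, for fixed K and vanishing robust fraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dai and Gifford bounded the size of the perturbations that a fraction $r$ of an image class can withstand. We determine how far their bound can be improved when a classifier has $K$ classes of equal size and each must be robust. Let $N$ be the number of channel values in an image. For fixed $K$, bit depth $b$ and integer $p\ge0$, and for $1\ll\ln(1/r)\ll N$, we find the best attainable $L^p$ robustness up to a factor $1+o(1)$. In the $0$-norm it equals their bound multiplied by $\sqrt{(K+1)/(3(K-1))}$, and a Condorcet voting rule attains it. This gives an asymptotically sharp isoperimetric inequality for $K$ separated sets in a Hamming graph. In the $0$-norm we also let $K$ grow, with $r\to0$ and $\ln(K/r)\le N^{1/17}$, and determine the optimum up to a factor $\sqrt{1-4^{-b}}$.

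## 1 Introduction

Small changes to an image can alter the decision of a neural network [19], and Dai and Gifford [6] proved that every classifier shares some of this sensitivity. Suppose that images have $N$ channel values and that a class holds at most half of all images. Then less than a fraction $r$ of the class can withstand $2+\sqrt{N\ln(2/r)/2}$ changed values. They also gave a two-class classifier showing that the order $\sqrt N$ is correct. Their argument examines one class at a time, although a robust classifier must keep every pair of its classes apart.

Here we compute what this joint requirement costs. We consider $K$ classes of equal size, in the regime where all but a tiny fraction $r$ of each class may be vulnerable. For fixed $K$ and bit depth, and $1\ll\ln(1/r)\ll N$, the tolerable number of changes falls by the factor $\sqrt{\gamma_K}$, where

$$\gamma_K=\frac{K+1}{3(K-1)} .$$

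Conversely, we construct a classifier that attains this bound. Both results extend to every $p$-norm with integer $p$.

When $K$ grows, our upper bound in the $0$-norm improves on one-class isoperimetry by a factor tending to $\sqrt3$. A second classifier, which compares intensities cyclically, matches it up to a factor $\sqrt{1-4^{-b}}$ as $r\to0$, provided $\ln(K/r)\le N^{1/17}$. At bit depth $8$ the two constants differ by less than one part in $10^5$.

### 1.1 Related work

The sharpest one-class bounds come from the isoperimetric theorems of Harper [11, 12] and of Bollobás and Leader [4]. Alon, Boppana and Spencer [1] treat two separated sets in any power of a finite metric space. For $p\le1$, one-class isoperimetry gives our formula with $\gamma_K$ replaced by $1$, so the case $K=2$, $p\le1$ is known. Fawzi et al. [7] used one-class Gaussian isoperimetry to show that robustness decays as the number of classes grows.

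Less is known about several sets at once. Spectral methods bound their separation [5], without identifying the constant sought here. García Trillos et al. [9] express the optimal multiclass adversarial risk for a given labelled distribution as a transport problem. Milman and Neeman [18] proved that simplex partitions minimize perimeter in Gaussian space. Our constant differs from that of the simplex partition for every $K\ge3$. Heilman [13, Section 2.2] asks for a version of Harper's inequality for several sets, in order to find the voting rule most resistant to tampering. We answer this at the level of the exponent, when the number of altered votes is much larger than $\sqrt N$ and much smaller than $N$.

Our upper bound follows the outline of the Elias–Bassalygo bound for codes [2]: find a point near many of the sets, then average over pairs as Plotkin did. It also uses a classical bound on Gini's mean difference [10], and the representation of entropy by sequential biases found in work of Marton [16] and, following Föllmer, Lehec [15]. The main new step is Lemma 3, which replaces these adaptive biases by product distributions. The correlation $1/3$ between pairwise elections, which underlies our first construction, is familiar from Guilbaud's analysis of Condorcet's paradox (see [14]).

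Section 2 states the results, Section 3 interprets them, and Section 4 lists what remains open. Complete proofs are in Appendix A.

## 2 Results

We first state an upper bound for all balanced classifiers, and then give two classifiers that approach it.

### 2.1 Preliminaries

An $n$-by-$n$ image with $h$ channels and bit depth $b$ has $N=n^2h$ channel values, each with $q=2^b$ levels. We identify it with a point of $[q]^N$, where $[q]=\{0,\dots,q-1\}$ and level $a$ has intensity $a/(q-1)$. The *density* of a set is its measure under the uniform distribution $\mu$.

**Classifiers and Classes.** A $K$-class classifier is a map $[q]^N\to\{1,\dots,K\}$, and its classes are the preimages of the labels.

**Definition 1.** A classifier is *balanced* if its classes are nonempty and their sizes differ by at most one.

**Perturbations and Robustness.** For an integer $p\ge0$, the *cost* of changing $x$ into $y$ is $c_p(x,y)=\sum_k c_p(x_k,y_k)$, where

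$$c_0(a,a')=\mathbf 1[a\ne a'],\qquad c_p(a,a')=\Big(\frac{|a-a'|}{q-1}\Big)^p\quad(p\ge1).$$

A perturbation of cost $D$ has $L^p$ size $D^{1/\max(p,1)}$. Apart from this change of units, the next definition is that of [6].

**Definition 2.** An image $x$ is *robust to cost $D$* if every $y$ with $c_p(x,y)\le D$ has the same label as $x$. A class is *$r$-robust to cost $D$* if at least a fraction $r$ of its images are robust to cost $D$.

**Definition 3.** $D_p(K,r)$ is the supremum of the costs $D$ for which some balanced $K$-class classifier has every class $r$-robust to cost $D$.

We use the following mean-zero statistic of a single channel value:

$$\varphi_0(a)=\mathbf 1[a\ge q/2]-\tfrac12,\qquad \varphi_p(a)=\frac{a-(q-1)/2}{(q-1)^p}\quad(p\ge1).$$

It satisfies $|\varphi_p|\le\frac12$ and $|\varphi_p(a)-\varphi_p(a')|\le c_p(a,a')$. Its standard deviation is

$$\sigma_0=\tfrac12,\qquad \sigma_p=(q-1)^{-p}\sqrt{(q^2-1)/12}\quad(p\ge1).$$

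Finally, write $\Delta=\ln(1/r)$, $H=\ln(K/r)$ and

$$B_p(K,r)=\sigma_p\sqrt{2\gamma_KN}\,\big(\sqrt H-\sqrt{\ln K}\big).$$

### 2.2 Universal upper bound on the robustness of balanced classifiers

**Theorem 1.** *For all $b$, $p$ and $\delta\in(0,1)$ there is a constant $C$ such that, if $K\ge2$, $\Delta\ge C$ and $N\ge CH(H/\Delta)^{16}$, then*

$$D_p(K,r)\le(1+\delta)B_p(K,r).$$

*Proof sketch.* Take a random image and leave a small fraction of its values blank. We show that some such template can be steered close to the robust images of many different classes, by filling the blanks independently with slightly biased values. At a single blank, the biases of three or more classes cannot all oppose one another. Averaging over pairs of classes therefore saves a factor close to $\sqrt{\gamma_K}$. Because the blanks are filled independently, each pair of fillings can be coupled optimally on its own. This yields two robust images that have different labels and lie close together. Appendix A.1 contains the full proof. ∎

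#### The bound is asymptotically exact for every fixed number of classes

Let $N'=K!\lfloor N/K!\rfloor$. Give each coordinate $k\le N'$ a ranking $\pi_k$ of the labels, using all $K!$ rankings equally often. A bright value votes for its ranking, and a dark value votes for the reverse.

> **Algorithm 1: Condorcet classifier**
>
> **Input:** an image $x$.
>
> 1. For all $i\ne j$, compute $T_{ij}(x)=\sum_{k\le N'}\operatorname{sign}(\pi_k(i)-\pi_k(j))\,\varphi_p(x_k)$.
> 2. If some $i$ has $T_{ij}(x)>0$ for all $j\ne i$, return $i$.
> 3. Otherwise return a default label for $x$. The defaults are fixed in advance so that the classifier is balanced.

**Theorem 2.** *For all $K\ge2$, $b$, $p$ and $\delta\in(0,1)$ there is a constant $C$ such that, if $C\le\Delta\le N/C$, then every class of Algorithm 1 is $r$-robust to cost $(1-\delta)B_p(K,r)$.*

*Proof sketch.* An image is robust to cost $D$ if one label wins each of its contests by more than $D$. The margins of a label have pairwise correlation $1/3$, so their average has variance $\sigma_p^2\gamma_KN'$. A change of measure shows that this variance governs the probability that all the margins are large. See Appendix A.2. ∎

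#### Cyclic scores nearly attain the bound when there are many classes

Theorem 2 holds $K$ fixed. For growing $K$ we give each label a single score, which rules out voting cycles. Put

$$\psi(a)=\frac{(a\bmod q)-(q-1)/2}{q}.$$

> **Algorithm 2: Cyclic classifier**
>
> **Parameters:** prototype images $t^1,\dots,t^K$ and a threshold $Y$.
>
> **Input:** an image $x$.
>
> 1. For all $i$, compute $S_i(x)=\sum_k\psi(x_k-t^i_k)$.
> 2. If some $S_i(x)$ exceeds both $Y$ and every other score, return $i$.
> 3. Otherwise return a default label, as in Algorithm 1.

**Theorem 3.** *Let $p=0$. For all $b$ and $\delta\in(0,1)$ there is a constant $C$ such that, if $K\ge2$, $\Delta\ge C$ and $N\ge CH^4$, then for suitable parameters Algorithm 2 is balanced and each of its classes is $r$-robust to cost*

$$(1-\delta)\sqrt{(1-4^{-b})N/6}\,\big(\sqrt H-\sqrt{\ln K}\big).$$

*Proof sketch.* Each shift of $\psi$ has a range of almost $1$, yet the difference of two shifts also has a range of at most $1$. One changed value therefore moves the gap between two scores by at most $1$. With random prototypes the scores are independent, and a tail estimate shows how often the winning gap is large. See Appendix A.3. ∎

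**Corollary 1.** *Fix $b$ and let $r\to0$.*

1. *If $K$ and $p$ are fixed and $\ln(1/r)=o(N)$, then $D_p(K,r)=(1+o(1))B_p(K,r)$.*
2. *Uniformly over all $K\ge2$ and $N$ with $\ln(K/r)\le N^{1/17}$,*

$$\sqrt{1-4^{-b}}-o(1)\ \le\ \frac{D_0(K,r)}{B_0(K,r)}\ \le\ 1+o(1).$$

*Proof.* Part 1 combines Theorems 1 and 2. In part 2, the assumption $N\ge H^{17}$ implies the size conditions of the theorems once $\Delta$ is large. Theorem 1 gives the upper bound. For the lower bound, use Theorem 3 when $3\gamma_K\le1+\delta$, and Theorem 2 for the finitely many remaining $K$. ∎

### 2.3 Summary of bounds and their relation to Gaussian space

**Table 1.** Bounds on $D_p(K,r)$ as $r\to0$ with $b$ fixed. Factors $1+o(1)$ are omitted.

| Setting | Upper bound | Lower bound |
|---|---|---|
| $K,p$ fixed, $\ln(1/r)=o(N)$ | $\sigma_p\sqrt{2\gamma_KN\ln(1/r)}$ | the same |
| $p=0$, $K\to\infty$, $\ln(K/r)\le N^{1/17}$ | $\sqrt{N/6}\,\big(\sqrt{\ln(K/r)}-\sqrt{\ln K}\big)$ | $\sqrt{1-4^{-b}}$ times the upper bound |

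The bound of [6] on the cost is asymptotic to $\sqrt{N\ln(1/r)/2}$ for every $p$. In the first row it can be multiplied by $2\sigma_p\sqrt{\gamma_K}$, and by no smaller constant.

If $K-1$ margins have unit variance and common correlation $\varrho$, their average has variance $\varrho+(1-\varrho)/(K-1)$. The simplex partition of Gaussian space has $\varrho=1/2$, while $\gamma_K$ corresponds to $\varrho=1/3$. So the Gaussian analogy predicts the right constant for two classes, and overestimates it for three or more.

## 3 Elections and human labellers are subject to the same bounds

The proofs use only that $q$ is even, and they apply to arbitrary sets of images. Fix $K$ and $q$, and let $\sqrt N\ll\ell\ll N$. Among all choices of $K$ subsets of $[q]^N$ at pairwise Hamming distance at least $\ell$, the largest possible density of the smallest set is

$$\exp\Big(-(1+o(1))\,\frac{3(K-1)}{2(K+1)}\cdot\frac{\ell^2}{N}\Big).$$

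The upper bound is Theorem 4 in the appendix, and the sets $A_i$ of Appendix A.2 attain it.

Now read the coordinates as uniformly random ballots, and let $\sqrt N\ll D\ll N$. Under the best balanced rule, each candidate wins in a way that survives $D$ altered ballots with probability $\exp(-(2+o(1))D^2/(\gamma_KN))$. Plurality with equally likely votes does worse. A robust plurality winner must lead every rival by at least $2\lfloor D\rfloor$, so its count exceeds $N/K$ by at least $2\lfloor D\rfloor(K-1)/K$. By Bernstein's inequality this has probability at most $\exp(-(2-o(1))(K-1)D^2/N)$. The exponent is larger than the optimal one by a factor of at least $(K+1)/3-o(1)$.

Dai and Gifford also consider a person who may leave images unlabelled, and observe that small perturbations can erase a label. The set inequality above concerns the replacement of one label by another. If $K$ labels are each applied to a set denser than the displayed threshold, then two differently labelled images differ in fewer than $\ell$ values. Classes of natural images may well be too sparse to meet this hypothesis.

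## 4 Conclusion

For balanced classifiers with a fixed number of classes and fixed bit depth, we found the optimal robustness asymptotically in every integer $p$-norm, throughout the range $1\ll\ln(1/r)\ll N$. For growing $K$ with $\ln(K/r)\le N^{1/17}$ and $r\to0$, we found it in the $0$-norm up to the factor $\sqrt{1-4^{-b}}$.

We have not closed that last gap, and we have no matching construction for $p\ge1$ with growing $K$. Our bounds also do not identify the best classifier when $r$ stays bounded away from $0$.

## References

1. N. Alon, R. Boppana, J. Spencer. An asymptotic isoperimetric inequality. *Geom. Funct. Anal.* 8, 1998.
2. L. A. Bassalygo. New upper bounds for error correcting codes. *Problemy Peredachi Informatsii* 1, 1965.
3. Z. W. Birnbaum. An inequality for Mill's ratio. *Ann. Math. Statist.* 13, 1942.
4. B. Bollobás, I. Leader. Compressions and isoperimetric inequalities. *J. Combin. Theory A* 56, 1991.
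5. F. Chung, A. Grigor'yan, S.-T. Yau. Upper bounds for eigenvalues of the discrete and continuous Laplace operators. *Adv. Math.* 117, 1996.
6. Z. Dai, D. K. Gifford. Image classifiers can not be made robust to small perturbations. arXiv:2112.04033.
7. A. Fawzi, H. Fawzi, O. Fawzi. Adversarial vulnerability for any classifier. arXiv:1802.08686.
8. W. Feller. *An Introduction to Probability Theory and Its Applications*, vol. II, 2nd ed. Wiley, 1971.
9. N. García Trillos, M. Jacobs, J. Kim. The multimarginal optimal transport formulation of adversarial multiclass classification. arXiv:2204.12676.
10. G. J. Glasser. Variance formulas for the mean difference and coefficient of concentration. *J. Amer. Statist. Assoc.* 57, 1962.
11. L. H. Harper. Optimal numberings and isoperimetric problems on graphs. *J. Combin. Theory* 1, 1966.
12. L. H. Harper. On an isoperimetric problem for Hamming graphs. *Discrete Appl. Math.* 95, 1999.
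13. S. Heilman. Designing stable elections. arXiv:2006.05460.
14. G. Kalai. A Fourier-theoretic perspective on the Condorcet paradox and Arrow's theorem. *Adv. Appl. Math.* 29, 2002.
15. J. Lehec. Representation formula for the entropy and functional inequalities. *Ann. Inst. H. Poincaré Probab. Statist.* 49, 2013.
16. K. Marton. A simple proof of the blowing-up lemma. *IEEE Trans. Inform. Theory* 32, 1986.
17. C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.
18. E. Milman, J. Neeman. The Gaussian double-bubble and multi-bubble conjectures. *Ann. of Math.* 195, 2022.
19. C. Szegedy et al. Intriguing properties of neural networks. arXiv:1312.6199.

## A Proofs of Statements

### A.1 Proof of Theorem 1

#### Properties of relative entropy

For functions on $[q]$, the symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\mu)$. We write $\operatorname{avg}$ for a uniform average over indices. "Lipschitz" means $1$-Lipschitz in Hamming distance. We use three standard facts.

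- **(F1)** If $P$ is a product measure on $M$ coordinates and $f$ is Lipschitz, then $\ln\mathbb E_Pe^{t(f-\mathbb E_Pf)}\le t^2M/8$ for all real $t$ [17]. Consequently, if $P(Z)\ge e^{-a}$, the points within Hamming distance $\sqrt{2Ma}$ of $Z$ have measure at least $1-e^{-a}$.
- **(F2)** For every event $Z$, $\;Q(Z)\ln(1/P(Z))\le\mathrm{KL}(Q\|P)+\ln2$. This follows from data processing.
- **(F3)** If $Q=(1+g)P$ and $|g|\le\frac12$, then $\mathrm{KL}(Q\|P)=\frac12\mathbb E_Pg^2+O(\mathbb E_P|g|^3)$.

**Lemma 1.** *Let $P$ and $f$ be as in (F1), and let $P'$ be proportional to $e^{-\eta f}P$ with $\eta>0$. Then $\mathbb E_Pf-\mathbb E_{P'}f\le\eta M/2$ and $\mathrm{KL}(P'\|P)\le\eta^2M/2$.*

*Proof.* The function $\Lambda(t)=\ln\mathbb E_Pe^{-t(f-\mathbb E_Pf)}$ is convex and nonnegative. Hence $\Lambda'(\eta)\le\Lambda(2\eta)/\eta\le\eta M/2$. The two quantities in question equal $\Lambda'(\eta)$ and $\eta\Lambda'(\eta)-\Lambda(\eta)$. ∎

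#### Averaging over pairs at one coordinate

Sort real numbers $t_1,\dots,t_m$, breaking ties arbitrarily, and put $\xi_i=(2\operatorname{rank}(i)-m-1)/(m-1)$. Direct summation gives

$$\operatorname{avg}_{i<j}|t_i-t_j|=2\operatorname{avg}_i\xi_it_i,\qquad\operatorname{avg}_i\xi_i^2=\gamma_m.\tag{1}$$

A *bias* is a mean-zero function $g:[q]\to\mathbb R$ with $|g|\le1/(4q)$.

**Lemma 2.** *Let $g_1,\dots,g_m$ be biases, with $m\ge2$. Each pair of laws $(1+g_i)\mu$ and $(1+g_j)\mu$ has a coupling such that*

$$\operatorname{avg}_{i<j}\mathbb E\,c_p\le2\sigma_p\sqrt{\gamma_m}\,\big(\operatorname{avg}_i\|g_i\|^2\big)^{1/2}.$$

*Proof.* For $p=0$, the maximal coupling has expected cost $\frac12\mathbb E_\mu|g_i-g_j|$. Apply (1) at each level $a$, and then Cauchy–Schwarz.

For $p\ge1$ and $1\le e\le q-1$, put $I_e(a)=\mathbf 1[a\ge e]$ and $t_i(e)=\langle g_i,I_e\rangle$. Since $g_i$ has mean zero, $|t_i(e)|\le1/(8q)$. Move mass $t_j(e)-t_i(e)$ from level $e-1$ to level $e$, reversing the direction if this number is negative. Each level sends at most $1/(2q)$, which is less than its mass. This defines a coupling that uses only unit steps, with expected cost $(q-1)^{-p}\sum_e|t_i(e)-t_j(e)|$.

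Apply (1) for each $e$, obtaining coefficients $\xi_i(e)$, and set $G_i=\sum_e\xi_i(e)I_e$. The average cost is then $2(q-1)^{-p}\operatorname{avg}_i\langle g_i,G_i\rangle$. The indicators $I_e$ have nonnegative covariances, and $\operatorname{avg}_i\xi_i(e)\xi_i(e')\le\gamma_m$. Therefore

$$\operatorname{avg}_i\operatorname{Var}G_i\le\gamma_m\operatorname{Var}\Big(\sum_eI_e\Big)=\gamma_m\frac{q^2-1}{12}.$$

Cauchy–Schwarz finishes the proof. ∎

#### Steering a template towards a set

Let $\tau>0$ be smaller than a suitable absolute constant, and let $0<\epsilon\le1$. Assume

$$\epsilon H\ge\tau^{-3},\qquad N\ge64q^2H(\tau\epsilon)^{-16}.\tag{2}$$

Define

$$\zeta=(\tau\epsilon)^2,\qquad\theta=\zeta^3,\qquad\eta=\zeta^{-1}\sqrt{H/N},$$

$$\lambda=(1-\theta)\epsilon/\theta,\qquad\rho=\lambda\sqrt{2H/N},\qquad L=\epsilon\sqrt{2NH}.$$

By (2) we have $\eta\le\theta/(8q)$ and $\rho\le1$.

A *template* is a word $z\in([q]\cup\{*\})^N$. Under the reference law $\Pi$, each entry is independently a blank $*$ with probability $\theta$, and otherwise a uniform level. Given a bias $g_k$ at each blank $k$, let $P_{z,g}$ be the product measure that keeps the levels of $z$ and fills blank $k$ from $(1+g_k)\mu$.

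We say that $z$ *reaches* a set $A$ with *effort* $L'$ and *error* $t$ if some choice of biases satisfies

$$\sum_{k:\,z_k=*}\frac12\Big(\frac{\|g_k\|^2}{\rho}+\rho\Big)\le L',\qquad\mathbb E_{P_{z,g}}\operatorname{dist}(\cdot,A)\le t,$$

where $\operatorname{dist}$ is Hamming distance. Changing one entry of $z$ raises the required effort and error by at most $1$ each, since a new blank can be given zero bias.

**Lemma 3.** *There is an absolute constant $C_0\ge1$ with the following property. Assume (2) and $\mu(A)\ge e^{-H}$. Let $Z$ be the set of templates that reach $A$ with effort $(1+C_0\tau)L$ and error $\tau L$. Then*

$$\ln\frac1{\Pi(Z)}\le(1-\epsilon)^2H+C_0\tau\epsilon H.$$

*Proof.* We construct a random template that usually lies in $Z$ and has small entropy relative to $\Pi$. All implied constants in this proof are absolute. Put $\omega=\theta N\eta^2=\zeta H$, and note that $N\eta^3\le\omega\le\tau\epsilon H$.

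*Step 1: the construction.* Let $f=\operatorname{dist}(\cdot,A)$, and let $\nu$ be proportional to $e^{-\eta f}\mu$. The normalizing constant is at least $e^{-H}$, so

$$\frac{d\nu}{d\mu}\le e^H,\qquad\mathrm{KL}(\nu\|\mu)+\eta\,\mathbb E_\nu f\le H.\tag{3}$$

Draw $x$ from $\nu$. Independently, put each coordinate in a hidden set $W$ with probability $2\theta$. Let $w$ be $x$ with the coordinates in $W$ erased.

Write $(1+v_k)\mu$ for the law of $x_k$ given $x_{<k}$, and $(1+u_k)\mu$ for its law given $w_{<k}$. Then $u_k=\mathbb E[v_k\mid w_{<k}]$. Since $f$ is Lipschitz, $|u_k|,|v_k|\le e^\eta-1\le2\eta$. Hence $g_k=\lambda u_k$ is a bias.

Using fresh randomness, put each $k\in W$ into a set $F$ with probability $\frac12(1+g_k(x_k))$. Let $z$ be $x$ with blanks at the coordinates in $F$. The template $z$ does not record $W$.

Let $\mathcal G_k$ be generated by the first $k$ coordinates of $(x,W,F)$. The first $k-1$ coordinates of $W$ and $F$ depend only on $x_{<k}$ and independent randomness. So the law of $x_k$ given $\mathcal G_{k-1}$ is still $(1+v_k)\mu$.

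*Step 2: hiding $W$ loses little information.* Put

$$V=\tfrac12\sum_k\mathbb E\|v_k\|^2,\qquad U=\tfrac12\sum_k\mathbb E\|u_k\|^2.$$

Jensen's inequality gives $U\le V$. The chain rule and (F3) give $\mathrm{KL}(\nu\|\mu)=V+O(\omega)$.

The log-density of $w$, relative to the law it would have for uniform $x$, is $\ell=\sum_k\ell_k$, where $\ell_k=\mathbf 1[k\notin W]\ln(1+u_k(x_k))$. By (F3),

$$\mathbb E[\ell_k\mid w_{<k}]=\tfrac12\|u_k\|^2+O(\theta\eta^2).\tag{4}$$

Thus $\mathbb E\ell=U+O(\omega)$. By the chain rule, $\mathrm{KL}(\nu\|\mu)-\mathbb E\ell$ is the expected entropy of $x_W$ given $w$, relative to the uniform law. Lemma 1 bounds it by $\eta^2\mathbb E|W|/2=\omega$. Together with (3), this gives

$$V-U=O(\omega),\qquad U\le H+O(\omega).\tag{5}$$

*Step 3: the entropy of $z$.* Given $\mathcal G_{k-1}$ and $x_k=a$, coordinate $k$ becomes a blank with probability $\theta+(1-\theta)\epsilon u_k(a)$. Hence, relative to one coordinate of $\Pi$, the law of $z_k$ given $\mathcal G_{k-1}$ has density

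$$(1+v_k(a))(1-\epsilon u_k(a))\ \text{ at level }a,\qquad1+\lambda\langle u_k,v_k\rangle\ \text{ at }*.$$

The density at $*$ is $1+O(\eta^2/\theta)$. By (F3) and $\eta\le\theta$, the relative entropy of this law is at most $\frac12\|v_k-\epsilon u_k\|^2+O(\eta^3)$. Also $\mathbb E\langle u_k,v_k\rangle=\mathbb E\|u_k\|^2$. Let $Q$ be the law of $z$. The chain rule, convexity and (5) give

$$\mathrm{KL}(Q\|\Pi)\le(V-U)+(1-\epsilon)^2U+O(\omega)\le(1-\epsilon)^2H+O(\omega).\tag{6}$$

*Step 4: the effort.* The density of $w$ is an average of $d\nu/d\mu$, so $\ell\le H$ always. The martingale sum $M=\sum_k(\ell_k-\mathbb E[\ell_k\mid w_{<k}])$ satisfies $\mathbb EM^2=O(U)=O(H)$. By (4),

$$\tfrac12\sum_k\|u_k\|^2\le H+|M|+O(\omega).$$

Put $a_k=\|u_k\|^2+2H/N$. This quantity is $\mathcal G_{k-1}$-measurable and is $O(\eta^2)$. By Step 3, $\Pr(k\in F\mid\mathcal G_{k-1})=\theta+O(\eta^2)=\theta(1+O(\tau))$. So the martingale sum

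$$M'=\sum_ka_k\big(\mathbf 1[k\in F]-\Pr(k\in F\mid\mathcal G_{k-1})\big)$$

satisfies $\mathbb EM'^2=O(\theta N\eta^4)=O(\theta^2H)$.

By Chebyshev's inequality, $|M|\le\tau H$ and $|M'|\le\tau\theta H$ except with probability $O(1/(\tau^2H))$, which is $O(\tau\epsilon)$ by (2). When both bounds hold, $\sum_{k\in F}a_k\le(1+O(\tau))\,4\theta H$. The effort of the biases $g_k$ is then

$$\frac\lambda2\sqrt{\frac N{2H}}\sum_{k\in F}a_k\le(1+O(\tau))L.$$

*Step 5: the error.* Condition on $W$, on $F$, and on the values of $x$ outside $F$. Since $F\subseteq W$, this determines $w$ and hence every $g_k$. The conditional law of $x$ is therefore proportional to $e^{-\eta f}P_{z,g}$. Lemma 1 and (3) give

$$\mathbb E\big[\mathbb E_{P_{z,g}}f\big]\le\mathbb E_\nu f+\frac\eta2\,\mathbb E|F|\le\frac H\eta+\eta\theta N\le2\zeta\sqrt{NH}.$$

By Markov's inequality, the error exceeds $\tau L$ with probability at most $2\tau\epsilon$.

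Steps 4 and 5 show that $Q(Z)\ge1-O(\tau\epsilon)$ when $C_0$ is large enough. The lemma now follows from (F2), (6) and $\ln2\le\tau\epsilon H$. ∎

#### Bounding the separation of K sets

**Theorem 4.** *For all $b$, $p$ and $\delta\in(0,1)$ there is a constant $C$ with the following property. Let $K\ge2$, $\Delta=H-\ln K\ge C$ and $N\ge CH(H/\Delta)^{16}$. If $A_1,\dots,A_K$ each have density at least $e^{-H}$, then there are $i\ne j$, $x\in A_i$ and $y\in A_j$ with*

$$c_p(x,y)\le2(1+\delta)\sigma_p\sqrt{2\gamma_KN}\,\big(\sqrt H-\sqrt{\ln K}\big).$$

*Proof.* Fix a small $\tau$, and put

$$m=\min(K,\lceil1/\tau\rceil),\qquad\epsilon_0=1-\sqrt{(\ln K)/H},\qquad L_0=\epsilon_0\sqrt{2NH}.$$

We have $\epsilon_0\ge\Delta/(2H)$. So if $C$ is large in terms of $\tau$ and $q$, then (2) holds for every $\epsilon\in[\epsilon_0,1]$. We claim that some template reaches $m$ of the sets with effort $(1+O(\tau^{1/4}))L_0$ and error $O(\tau^{1/4})L_0$. In both cases below, $Z_i$ is the set that Lemma 3 associates with $A_i$.

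*Case 1: $\epsilon_0\ge1-\tau^{1/4}$.* Take $\epsilon=1$, so that $\Pi(Z_i)\ge e^{-C_0\tau H}$. By (F1), a random template is within distance $\sqrt{2C_0\tau NH}=O(\sqrt\tau)L_0$ of $Z_i$, except with probability at most $e^{-C_0\tau H}<1/m$. Some template is therefore this close to each of $Z_1,\dots,Z_m$, which proves the claim.

*Case 2: $\epsilon_0<1-\tau^{1/4}$.* Take $\epsilon=(1+\sqrt\tau)\epsilon_0<1$. Then $(1-\epsilon)^2H\le\ln K-\tau^{3/4}\epsilon_0H$. Since $\epsilon_0H\ge\tau^{-3}$,

$$\sum_{i=1}^K\Pi(Z_i)\ge\exp\big((\tau^{3/4}-2C_0\tau)\epsilon_0H\big)\ge m.$$

So some template lies in $m$ of the sets $Z_i$, which again proves the claim.

Take such a template $z$, and number the sets it reaches $1,\dots,m$. Let $g_{i,k}$ be the corresponding biases. Couple each pair of measures $P_{z,g_i}$ and $P_{z,g_j}$ by applying Lemma 2 independently at each blank. Using $\sqrt a\le\frac12(a/\rho+\rho)$, the expected cost averaged over pairs is at most

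$$2\sigma_p\sqrt{\gamma_m}\sum_{k:\,z_k=*}\big(\operatorname{avg}_i\|g_{i,k}\|^2\big)^{1/2}\le2\sigma_p\sqrt{\gamma_m}\,(1+O(\tau^{1/4}))L_0.$$

Choose a pair $i,j$ whose expected cost is at most this average. Move the two coupled images to nearest points of $A_i$ and $A_j$ in Hamming distance. Each coordinate contributes between $0$ and $1$ to $c_p$, so this adds $O(\tau^{1/4})L_0$ to the expected cost. Finally, $1/3\le\gamma_m\le(1+O(\tau))\gamma_K$. Taking $\tau$ small in terms of $b$, $p$ and $\delta$ completes the proof. ∎

#### Proving Theorem 1

Suppose that every class of a balanced classifier is $r$-robust to cost $D$. Let $A_i$ be the set of robust images in class $i$. Each class has density at least $1/(2K)$, so $\mu(A_i)\ge e^{-H-\ln2}$.

If $x\in A_i$ and $y\in A_j$ with $i\ne j$, then $c_p(x,y)>2D-1$. Otherwise, change $x$ into $y$ one coordinate at a time, and stop at the last image within cost $D$ of $x$. That image is also within cost $D$ of $y$, so it would have both labels.

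Apply Theorem 4 with $\delta/2$ and $H+\ln2$. The function $\Delta\mapsto\sqrt{\ln K+\Delta}-\sqrt{\ln K}$ is concave and vanishes at $0$. Hence

$$2D-1\le2\Big(1+\frac\delta2\Big)\Big(1+\frac{\ln2}\Delta\Big)B_p(K,r).$$

Both $\Delta$ and $B_p(K,r)\ge\sigma_p\Delta\sqrt{N/(6H)}$ grow without bound as $C$ grows. This gives the theorem. ∎

### A.2 Proof of Theorem 2

The regions $R_i=\{x:T_{ij}(x)>0\text{ for all }j\ne i\}$ are disjoint, because $T_{ij}=-T_{ji}$. They have equal size, because any permutation of the labels is realized by a permutation of the coordinates. Thus $|R_i|\le\lfloor q^N/K\rfloor$, and the default labels can be chosen to balance the classifier.

A perturbation of cost $D$ changes each $T_{ij}$ by at most $D$. So every image in

$$A_i=\{x:T_{ij}(x)>D\text{ for all }j\ne i\}$$

has label $i$ and is robust to cost $D$. Put

$$\tau=\delta/3,\qquad v=\sigma_p^2\gamma_KN',\qquad\beta=(1-\tau)\sqrt{2\Delta/v},\qquad D=(1-\tau)\beta v.$$

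Below, $o(1)$ denotes a quantity that tends to $0$ as $C\to\infty$ with $K,b,p,\delta$ fixed. In particular, $\beta=o(1)$ and $N'=(1-o(1))N$.

Fix $i$, and let $\xi_k=\operatorname{avg}_{j\ne i}\operatorname{sign}(\pi_k(i)-\pi_k(j))$. Each rank occurs equally often, so $\sum_{k\le N'}\xi_k^2=\gamma_KN'$ by (1). Let $Q$ be the product measure with marginals $(1+\beta\xi_k\varphi_p)\mu$ for $k\le N'$, and uniform marginals elsewhere.

By symmetry, $\mathbb E_QT_{ij}$ is the same for all $j\ne i$. Averaging over $j$ shows that it equals $\beta\sigma_p^2\sum_k\xi_k^2=\beta v$. Also $\operatorname{Var}_QT_{ij}\le N/4$. Chebyshev's inequality gives

$$Q(A_i)\ge1-\frac{KN}{4\tau^2\beta^2v^2}=1-o(1).$$

By (F3),

$$\mathrm{KL}(Q\|\mu)=(1+o(1))\frac{\beta^2v}2=(1+o(1))(1-\tau)^2\Delta.$$

Now (F2) gives $\mu(A_i)\ge e^{-\Delta}=r$ for large $C$. So every class is $r$-robust to cost $D$. Since $\sqrt\Delta\ge\sqrt H-\sqrt{\ln K}$,

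$$D=(1-\tau)^2\sigma_p\sqrt{2\gamma_KN'\Delta}\ge(1-\delta)B_p(K,r)$$

for large $C$. ∎

### A.3 Proof of Theorem 3

#### Properties of the cyclic scores

**Lemma 4.** *Changing one coordinate of $x$ changes each $S_i(x)$, and each difference $S_i(x)-S_j(x)$, by at most $1$.*

*Proof.* The range of $\psi$ has length less than $1$, which gives the first assertion. For the second, $\psi(a-t)-\psi(a-t')$ lies in $(-1,1)$ and is congruent to $(t'-t)/q$ modulo $1$. As $a$ varies it therefore takes either one value, or two values that differ by $1$. ∎

Let $S$ be a sum of $N$ independent copies of $\psi(a)$ with $a$ uniform. Each copy has mean $0$ and variance $\kappa^2=(1-q^{-2})/12$. Write $\bar\Phi$ for the standard normal tail. We use two published estimates.

Cramér's theorem [8, Section XVI.7] states that $\Pr(S>y\kappa\sqrt N)/\bar\Phi(y)\to1$ as $N\to\infty$, whenever $0\le y=o(N^{1/6})$. Hence, for large $N$,

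$$\tfrac12\bar\Phi(y)\le\Pr(S>y\kappa\sqrt N)\le2\bar\Phi(y)\qquad(0\le y\le N^{1/8}).\tag{7}$$

The normal hazard rate at $u\ge0$ is at most $(u+\sqrt{u^2+4})/2\le u+1$ [3]. Integrating it gives

$$\bar\Phi(y+s)\ge\bar\Phi(y)\,e^{-ys-s^2/2-s}\qquad(y,s\ge0).\tag{8}$$

#### Proving Theorem 3

Choose $y$ with $\bar\Phi(y)=1/(16K)$, so that $0\le y\le\sqrt{2\ln K}+3$. Put

$$s=(1-\delta)\big(\sqrt{2H}-\sqrt{2\ln K}\big),\qquad Y=y\kappa\sqrt N,\qquad D=s\kappa\sqrt N.$$

This $D$ is the cost in the theorem. For large $C$ we have $y+s\le N^{1/8}$. We also have $s\sqrt{2\ln K}+s^2/2\le(1-\delta)\Delta$ and $s\le\sqrt{2\Delta}$. By (7) and (8), for large $C$,

$$\Pr(S>Y)\le\frac1{8K},\qquad\alpha:=\Pr(S>Y+D)\ge\frac{e^{-(1-\delta)\Delta-4\sqrt{2\Delta}}}{32K}\ge\frac{4r}K.$$

Draw $2K$ prototypes independently and uniformly, and set

$$A_i=\{x:S_i(x)>Y+D\text{ and }S_j(x)\le Y\text{ for all }j\ne i\}.$$

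For a fixed prototype and uniform $x$, the score has the law of $S$. So $\mu(A_i)\le\alpha$ always. For fixed $x$ and random prototypes, the scores are independent copies of $S$. So $\mathbb E\mu(A_i)\ge\frac34\alpha$.

Markov's inequality, applied to $\alpha-\mu(A_i)$, shows that $\mu(A_i)\ge\alpha/2$ with probability at least $1/2$. Some draw therefore has at least $K$ such indices. Keep $K$ of these prototypes, and use them in Algorithm 2 with threshold $Y$.

The region in which step 2 of the algorithm returns $i$ has density at most $1/(8K)$. So the default labels can be chosen to balance the classifier, and each class then has density at most $2/K$. By Lemma 4, an image in $A_i$ keeps label $i$ under any change of at most $D$ values. Since $\mu(A_i)\ge2r/K$, every class is $r$-robust to cost $D$. ∎
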